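\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dd}{{\rm d}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\tr}{tr}

\title{Almost everywhere parabolic regularity and generic no-gap second-order optimality conditions for set-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
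\maketitle

\begin{abstract}
Second-order necessary optimality conditions for a constraint $g(x)\in K$ are written with the outer second-order tangent set of $K$. They are known to match the sufficient conditions only under additional hypotheses on $K$. We prove that for an arbitrary closed convex or prox-regular set such hypotheses are needed only on a null set. At almost every point of the graph of the normal cone mapping, the outer second-order tangent set in each critical direction is either empty or a translate of the tangent cone, and its support function gives the second subderivative exactly. More generally, every convex or prox-regular function is parabolically regular at almost every point of the graph of its subdifferential. Consequently, for almost every canonical perturbation of a problem with $C^2$ data, the classical second-order necessary condition is sufficient for quadratic growth. No semialgebraicity, stratification or second-order regularity is assumed. The proof rests on a form of Alexandrov's theorem for the sections of a convex function with singular Hessian.

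\medskip
\noindent{\bf Key words.}\quad second-order optimality condition, outer second-order tangent set, second subderivative, parabolic regularity, prox-regularity, genericity, directional optimality
\end{abstract}

\section{Introduction}

This paper is concerned with the optimization problem
\begin{equation}\label{op}
\min f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
in which $f:\R^n\to\R$ and $g:\R^n\to\R^m$ are of class $C^2$ and $K\subseteq\R^m$ is closed. We write $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$ for the Lagrangian. The critical cone $C(\bar x)$ at a feasible point $\bar x$ consists of the directions $d$ with $\nabla g(\bar x)d\in T_K(g(\bar x))$ and $\nabla f(\bar x)d\le0$.

When $K$ is polyhedral, the second-order necessary and sufficient conditions differ only in the strictness of an inequality, and one says that there is no gap between them. For other sets a curvature term appears, and it is not the same in the two conditions. Let $\lambda$ be a Lagrange multiplier, $d\in C(\bar x)$, $y:=g(\bar x)$ and $u:=\nabla g(\bar x)d$. The classical necessary condition is
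\begin{equation}\label{nec}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\sigma_{T^2_K(y;u)}(\lambda)\ge0,
\end{equation}
where $\sigma_{T^2_K(y;u)}$ is the support function of the outer second-order tangent set; see Bonnans and Shapiro \cite{BS}. Gfrerer et al.\ \cite{GYZ} proved it for nonconvex $K$ under a nondegeneracy condition. Under the metric subregularity constraint qualification (MSCQ) they obtained it with the lower generalized support function $\hat\sigma$ in place of $\sigma$. The sufficient condition that is valid for every closed set uses the second subderivative of the indicator function instead (Benko et al.\ \cite{BGYZZ}):
\begin{equation}\label{suf}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)+\dd\delta_K(y;\lambda)(u)>0\qquad\forall d\in C(\bar x)\setminus\{0\}.
\end{equation}
When $\ip{\lambda}{u}=0$, the three curvature terms satisfy
\begin{equation}\label{chain}
\dd\delta_K(y;\lambda)(u)\le-\sigma_{T^2_K(y;u)}(\lambda)\le-\hat\sigma_{T^2_K(y;u)}(\lambda).
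\end{equation}

The first inequality in \eqref{chain} can be strict even for a convex semialgebraic set, and the strict form of \eqref{nec} then need not imply optimality (Example \ref{ex1}). The standard theory excludes this by an assumption on $K$. Bonnans et al.\ \cite{BCS} assume outer second-order regularity, and Mohammadi et al.\ \cite{MMS} assume parabolic regularity together with parabolic derivability. These properties are verified one class of sets at a time, and they force $T^2_K(y;u)$ to be nonempty.

Ouyang, Ye and Zhang \cite{OYZ} started from the observation that $T^2_K(y;u)$ may be empty or nonconvex for a convex set $K$. They dispensed with the regularity assumptions by adding a condition on the asymptotic second-order tangent cone, and they also studied optimality in a given direction. Their sufficient condition requires a strict inequality on this cone, which is not necessary for quadratic growth. It fails, for instance, for $\min\|x\|^2$ over $\R^2$ and for all linear perturbations of that problem. This leaves the question of how often the gap in \eqref{chain} actually occurs when nothing is known about $K$ beyond convexity.

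We show that it occurs only on a null set. Let $K$ be closed and convex, or more generally prox-regular. By Theorem \ref{sets}, for almost every $(y,\lambda)\in\gph N_K$ there is a subspace $U$ such that, for every $u\in T_K(y)\cap\{\lambda\}^\perp$,
\begin{equation}\label{main}
T^2_K(y;u)=\begin{cases}\bar w(u)+T_K(y)\ \text{ for some vector }\bar w(u),&u\in U,\\ \emptyset,&u\notin U,\end{cases}
\end{equation}
and \emph{both inequalities in \eqref{chain} are equalities}. Here ``almost every'' refers to $m$-dimensional Hausdorff measure. For convex $K$ it means that $y$ is the projection of $z$ onto $K$ and $\lambda=z-y$, for Lebesgue almost every $z$. Unlike surface measure, this measure charges edges, vertices and points of infinite curvature, where minimizers often lie.

We then consider the canonical perturbations of \eqref{op},
\begin{equation}\label{pert}
\min f(x)-\ip{v}{x}\quad{\rm s.t.}\quad g(x)+p\in K.
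\end{equation}
By Theorem \ref{generic}, for almost every $(v,p)$ and at every Karush--Kuhn--Tucker (KKT) point, conditions \eqref{nec} and \eqref{suf}, local optimality and quadratic growth are all equivalent. Both theorems extend to an arbitrary closed set at the multipliers for which it is prox-regular, except for the assertions on the shape of $T^2_K(y;u)$ and on $\hat\sigma$.

Generic second-order conditions go back to Spingarn and Rockafellar \cite{SR} for nonlinear programs. Bolte et al.\ \cite{BDL} treated convex semialgebraic sets. The closest result to ours is due to Drusvyatskiy et al.\ \cite{DIL}, who proved that parabolic derivatives generically characterize quadratic growth in semialgebraic problems. These works reduce the problem to a smooth active manifold, which a general convex set does not possess. For general convex data, generic strict complementarity is known (Drusvyatskiy and Lewis \cite{DL}). It is also known that the second subderivative is almost everywhere a quadratic form on a subspace; this is Alexandrov's theorem applied to the conjugate function, cf.\ Rockafellar \cite{R85} and Poliquin and Rockafellar \cite{PR}.

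The latter fact gives no information on whether $T^2_K(y;u)$ is nonempty. It provides points $y+tu+o(t)$ of $K$, whereas points $y+tu+O(t^2)$ are required. The $C^2$ manifolds that cover the edges of a convex set (Alberti \cite{Al}) do not settle the matter either, because $U$ may be a proper subspace of the tangent space of the edge. In that case the sections of the conjugate function are long and thin, and the remainder in Alexandrov's expansion is too large to be of use. Proposition \ref{key} overcomes this difficulty.

Our contributions can be summarized as follows.
\begin{itemize}
\item Every convex or prox-regular function is parabolically regular almost everywhere on the graph of its subdifferential (Theorem \ref{functions}).
\item The outer second-order tangent sets of a convex or prox-regular set almost everywhere have the form \eqref{main}, and the three curvature terms coincide (Theorem \ref{sets}). The exceptional set depends on $K$ alone.
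\item Generically, the left-hand side of \eqref{nec} decides both local optimality and optimality in each critical direction (Theorem \ref{generic}). For a convex set with nonempty interior no constraint qualification is needed (Corollary \ref{final}).
\end{itemize}

Section 2 fixes the notation and proves two lemmas on sections of convex functions. Section 3 establishes almost everywhere parabolic regularity. Section 4 derives the optimality conditions and gives examples showing the limits of the results.

\section{Notations and Preliminary Results}

The closed unit ball is $\B$, Lebesgue (outer) measure is $|\cdot|$, and $\Hm^k$ is $k$-dimensional Hausdorff measure. For a set $S$ we write $\ri S$, $S^\circ$, $\delta_S$ and $\sigma_S$ for its relative interior, polar cone, indicator function and support function, with $\sigma_\emptyset=-\infty$. The contingent cone is $T_K$, while $N_K$ and $\partial$ denote the limiting normal cone and subdifferential. A rational ball is a closed ball with rational center and radius.

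\subsection{Second-Order Tangent Sets and Parabolic Regularity}

For $y\in K$ and $u\in T_K(y)$, the outer second-order tangent set is
\[
T^2_K(y;u):=\{w\mid\exists t_k\downarrow0,\ w_k\to w\text{ with }y+t_ku+\tfrac12t_k^2w_k\in K\}.
\]
Let $\theta:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous (lsc) and finite at $x$. Its second subderivative at $x$ for $v$ is
\[
\dd\theta(x;v)(u):=\liminf_{t\downarrow0,\ u'\to u}\frac{\theta(x+tu')-\theta(x)-t\ip{v}{u'}}{\frac12t^2}.
\]

\begin{definition}[{\cite[Definitions 13.27 and 13.65]{RW}, \cite[Definition 3.1]{MMS}}]\label{def}
Let $\bar v\in\partial\theta(\bar x)$.
\begin{enumerate}[(i)]
\item $\theta$ is \emph{prox-regular} at $\bar x$ for $\bar v$ if there are $r>0$ and $\rho_0\ge0$ such that
\[
\theta(x')\ge\theta(x)+\ip{v}{x'-x}-\tfrac{\rho_0}{2}\|x'-x\|^2\qquad\forall x'\in\bar x+r\B
\]
whenever $v\in\partial\theta(x)$, $\|x-\bar x\|<r$, $\|v-\bar v\|<r$ and $\theta(x)<\theta(\bar x)+r$.
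\item $\theta$ is \emph{parabolically regular} at $\bar x$ for $\bar v$ if, whenever $\dd\theta(\bar x;\bar v)(u)<+\infty$, this lower limit is attained along sequences $t_k\downarrow0$ and $u_k=u+O(t_k)$.
\end{enumerate}
\end{definition}

These terms apply to sets through their indicator functions. A set $K$ is prox-regular at $y$ if it is so for every $\lambda\in N_K(y)$, and prox-regular if this holds at all its points. Closed convex sets and lsc convex functions are prox-regular everywhere.

If $K$ is prox-regular at $y$ for $\lambda$, then $\lambda$ is a proximal normal, that is, $\ip{\lambda}{y'-y}\le c\|y'-y\|^2$ for some $c$ and all $y'\in K$. If $K$ is prox-regular at $y$, then it is Clarke regular there, so that
\begin{equation}\label{reg}
T_K(y)=N_K(y)^\circ\quad\text{and}\quad T^2_K(y;u)+T_K(y)\subseteq T^2_K(y;u);
\end{equation}
see \cite[Corollary 6.29]{RW} and \cite[Proposition 1]{GYZ}. The only property of $\hat\sigma$ that we use is that $\hat\sigma_S=\sigma_S$ when $S$ is closed and convex, possibly empty \cite{GYZ}.

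\subsection{Sections and Faces of a Convex Function}\label{sub}

Let $\psi:\R^n\to\R$ be convex, with conjugate $\varphi:=\psi^*$. By Alexandrov's theorem, $\psi$ has a second-order Taylor expansion at every point of a Borel set $\D$ of full measure. For $z\in\D$ let $x_z$ and $B_z$ be its gradient and Hessian, and put
\[
R_z(h):=\psi(z+h)-\psi(z)-\ip{x_z}{h},\qquad \Delta_z(y):=\varphi(x_z+y)-\varphi(x_z)-\ip{z}{y}.
\]
These two functions are nonnegative and conjugate to each other. As $t\downarrow0$, $t^{-2}R_z(t\,\cdot)$ converges locally uniformly to $\frac12\ip{B_z\cdot}{\cdot}$. Conjugation preserves epi-convergence \cite[Theorem 11.34]{RW}, and hence
\begin{equation}\label{epi}
t^{-2}\Delta_z(t\,\cdot)\ \text{ epi-converges to }\ \tfrac12q_z,\qquad q_z(u):=\begin{cases}\ip{B_z^\dagger u}{u},&u\in U_z,\\+\infty,&u\notin U_z,\end{cases}
\end{equation}
where $U_z$ is the range of $B_z$ and $B_z^\dagger$ is its pseudoinverse. In particular $q_z=\dd\varphi(x_z;z)$.

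The \emph{face} through $z$ is the closed convex set $F_z:=\partial\varphi(x_z)$, on which $\psi$ is affine. We use the following main result of Caravenna and Daneri.

\begin{theorem}[\cite{CD}]\label{CD}
Let $E\subseteq\R^n$ be a ball, and let $\int\mu_x\,d\mathfrak m(x)$ be the disintegration of normalized Lebesgue measure on $E$ with respect to the map $\nabla\psi$. Then for $\mathfrak m$-almost every $x$ the probability measure $\mu_x$ is equivalent to the restriction of $\Hm^k$ to $E\cap\partial\varphi(x)$, where $k=\dim\partial\varphi(x)$.
\end{theorem}

In particular $z\in\ri F_z$ for almost every $z$, as is also shown in \cite{DL}.

For $\tau,r>0$ and $z\in\D$ we define the \emph{section}
\[
S_{\tau,r}(z):=\{h\mid R_z(h)+\tau\|h\|^2/r^2\le\tau\}.
\]
It is a compact convex neighborhood of the origin contained in $r\B$. In the next two proofs we write $\Psi:=\psi/\tau+\|\cdot\|^2/r^2$ and $V_z(a):=\Psi(a)-\Psi(z)-\ip{\nabla\Psi(z)}{a-z}$, so that $z+S_{\tau,r}(z)=\{V_z\le1\}$.

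The first lemma says that at most points the Hessian is bounded on the whole section, whatever the shape of the section. Its proof uses the logarithmic Laplace transform, a familiar tool of convex geometry (see, e.g., \cite{Kl}).

\begin{lemma}\label{hess}
For every $\beta\in(0,1)$ there is $N=N(n,\beta)\ge1$, independent of $\psi$, with the following property. For each compact set $P$ with $|P|>0$ there is $r>0$ such that, for every $\tau>0$, all $z\in P$ outside a set of measure at most $\beta|P|$ belong to $\D$ and satisfy
\[
\ip{B_zh}{h}\le N\tau\qquad\forall h\in S_{\tau,r}(z).
\]
\end{lemma}

\begin{proof}
The function $\Lambda(\xi):=\log\int e^{\ip{\xi}{a}-\Psi(a)}da$ is finite, smooth and convex. Its gradient $M(z)$ and its Hessian $\Sigma(z)$ at $\xi=\nabla\Psi(z)$ are the mean and the covariance of the probability density $e^{-V_z}/Z$, where $Z:=\int e^{-V_z}$. Below, $c_1,c_2,c_3>0$ depend only on $n$.

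Let $S:=S_{\tau,r}(z)$ and let $j$ be its gauge. Then $\|h\|\le rj(h)$, and $V_z(z+h)\ge j(h)-1$ by convexity. Since $\int e^{-j}=n!\,|S|$ and $\int je^{-j}=n\cdot n!\,|S|$, we get
\[
e^{-1}|S|\le Z\le e\,n!\,|S|\quad\text{and}\quad\|M(z)-z\|\le c_1r.
\]
Given $a\in\R^n$, let $b:=\max_S|\ip{a}{\cdot}|$. After a change of the sign of $a$, we have $b=\ip{a}{h_0}$ with $h_0\in S$. Then $\ip{a}{\cdot}\le b/4$ on $\frac14S$ and $\ip{a}{\cdot}\ge b/2$ on $\frac34h_0+\frac14S$. Both sets lie in $S$, so their translates by $z$ have probability at least $c_2$. Hence $\ip{\Sigma(z)a}{a}\ge c_2^2b^2/16$. Thus $hh^T\preceq c_3\Sigma(z)$ for all $h\in S$, and
\begin{equation}\label{trace}
\tau^{-1}\ip{B_zh}{h}\le\ip{\nabla^2\Psi(z)h}{h}\le c_3\tr\big(\Sigma(z)\nabla^2\Psi(z)\big)\qquad\forall h\in S.
\end{equation}

Choose a smooth compactly supported $\chi\ge0$ with $\chi\ge1$ on $P$ and $\int\chi<2|P|$. Let $\Psi_k$ be mollifications of $\Psi$. They are convex, their gradients are locally uniformly bounded, and their gradients and Hessians converge on $\D$ to those of $\Psi$. The field $\nabla\Lambda\circ\nabla\Psi_k$ has divergence $\tr(\nabla^2\Lambda(\nabla\Psi_k)\nabla^2\Psi_k)\ge0$. Integration by parts and Fatou's lemma give
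\[
\int_P\tr(\Sigma\nabla^2\Psi)\le-\int\ip{\nabla\chi}{M}\le n\int\chi+c_1r\int\|\nabla\chi\|.
\]
For small $r$, independently of $\tau$, the right-hand side is at most $2n|P|$. By Markov's inequality and \eqref{trace}, $N:=\max\{1,2nc_3/\beta\}$ has the required property.
\end{proof}

The second lemma is a density theorem for sections. It adapts the covering argument for Macbeath regions of Ewald et al.\ \cite{ELR}.

\begin{lemma}\label{dens}
Let $A\subseteq\D$ be compact and $\alpha\in(0,1)$. Let $A_{\tau,r}$ be the set of $z\in A$ for which there is $h\in S_{\tau,r}(z)$ such that $z+(1-\alpha)h+\alpha S_{\tau,r}(z)$ does not meet $A$. Then $\sup_{\tau>0}|A_{\tau,r}|\to0$ as $r\downarrow0$.
\end{lemma}

\begin{proof}
Write $S(z):=S_{\tau,r}(z)$. For $z\in A_{\tau,r}$ apply John's theorem to the homothetic copy of $S(z)$ that misses $A$. It gives a point $c_z$ and an ellipsoid $E_z$ centered at the origin with
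\[
c_z+E_z\subseteq(z+S(z))\setminus A,\qquad S(z)-S(z)\subseteq(2n/\alpha)E_z.
\]
Put $Q_z:=c_z+\frac12E_z$, and suppose that $b\in Q_z\cap Q_{z'}$. For $h\in\frac12E_{z'}$ we have $V_{z'}(b\pm h)\le1$. The functions $V_z$ and $V_{z'}$ are nonnegative and differ by an affine function, so
\[
V_z(b+h)+V_z(b-h)=2V_z(b)+V_{z'}(b+h)+V_{z'}(b-h)-2V_{z'}(b)\le4.
\]
By convexity $b\pm h\in z+4S(z)$. Hence $E_{z'}\subseteq4(S(z)-S(z))\subseteq(8n/\alpha)E_z$. Since $z'-b\in S(z')-S(z')$, it follows that $z'\in c_z+17(n/\alpha)^2E_z$.

Now take a maximal disjoint subfamily of the sets $Q_z$. It is countable, its members lie in $(A+r\B)\setminus A$, and their dilates by the factor $34(n/\alpha)^2$ cover $A_{\tau,r}$. Therefore $|A_{\tau,r}|\le(34n^2/\alpha^2)^n\,|(A+r\B)\setminus A|$, which tends to zero because $A$ is compact.
\end{proof}

\section{Parabolic Regularity Almost Everywhere}

We keep the notation of Section \ref{sub}. For $t,r>0$ and $z\in\D$ let
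\[
\Gamma_{t,r}(z):=\sup\Big\{\frac{t\ip{u}{h}-R_z(h)}{t^2}-\frac{\|h\|^2}{r^2}-\frac12q_z(u)\ \Big|\ h\in\R^n,\ q_z(u)\le1\Big\}.
\]
This is a measurable function of $z$, since it suffices to take $h$ rational and $u=B_z\zeta$ with $\zeta$ rational. The conjugate of a sum of finite convex functions is the exact infimal convolution of their conjugates \cite[Theorem 16.4]{R70}. Hence $\Gamma_{t,r}(z)\le\eps$ means that for each $u$ with $q_z(u)\le1$ there is $w$ with
\begin{equation}\label{dual}
t^{-2}\Delta_z(tu+t^2w)+\tfrac14r^2\|w\|^2\le\tfrac12q_z(u)+\eps.
\end{equation}
Alexandrov's expansion controls the supremum in $\Gamma_{t,r}(z)$ only over $\|h\|=O(t)$. To keep $w$ bounded we need a radius $r$ that does not shrink with $t$. The following proposition provides it.

\begin{proposition}[Alexandrov Expansion on Sections]\label{key}
Let $E\subseteq\R^n$ be a ball and $\eps,\beta_0>0$. Then there is $r>0$ such that $|\{z\in E\cap\D\mid\Gamma_{t,r}(z)>\eps\}|\le\beta_0$ for all sufficiently small $t>0$.
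\end{proposition}

Lemma \ref{hess} alone would give \eqref{dual} with a large constant in place of $\eps$. To make the constant small, we subtract from $\varphi$ a quadratic form that nearly exhausts $q_z$ and apply that lemma to the conjugate of the difference. This replaces the difference by its convex hull, and Lemma \ref{dens} shows that little is lost by the replacement.

\begin{proof}
Assume $\eps\le1$ and choose $\beta\in(0,1)$ with $\beta+3\beta|E|\le\beta_0$. Let $N=N(n,\beta)$ be given by Lemma \ref{hess} and put $\eta:=\eps/(16N)$.

\emph{Step 1: reduction to a fixed quadratic form.} For every $z\in\D$ there are a rational positive definite matrix $H$, a rational $c>0$ and a rational ball $X$ with $x_z$ in its interior such that
\begin{align}
(1-\eta)q_z(u)\le\ip{Hu}{u}&\le q_z(u)-2c\|u\|^2&&\forall u\in U_z,\label{H1}\\
\Delta_z(y)&\ge\tfrac12\ip{Hy}{y}+c\|y\|^2&&\forall y\in X-x_z.\label{H2}
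\end{align}
Indeed, take $H$ close to the sum of $(1-\eta/2)B_z^\dagger$ and the orthogonal projector onto $U_z^\perp$. Then the first inequality in \eqref{H1} holds, and $q_z-\ip{H\cdot}{\cdot}\ge4c$ on the unit sphere for some $c$. By \eqref{epi} and compactness of the sphere, \eqref{H2} holds for all small $y$.

Thus $\D$ splits into countably many measurable pieces, on each of which $H,c,X$ are fixed. On such a piece put $\Theta(z):=z-Hx_z$. Adding the inequalities \eqref{H2} for two of its points $z,z'$ gives
\[
\ip{z'-z}{x_{z'}-x_z}\ge\ip{\Theta(z')-\Theta(z)}{x_{z'}-x_z}\ge2c\|x_{z'}-x_z\|^2.
\]
So $x_z$ is a Lipschitz function both of $z$ and of $\Theta(z)$, and $\Theta$ is bi-Lipschitz. The measure $Y\mapsto|\Theta(Y)|$ therefore has a density bounded between positive constants. After a further subdivision, this density varies by a factor of at most $2$ on each piece.

Up to measure $\beta$, the ball $E$ is exhausted by finitely many disjoint compact subsets $A$ of the pieces, each of positive measure. It suffices to show for one such $A$ that $\Gamma_{t,r}\le\eps$ outside a subset of measure at most $3\beta|A|$, whenever $r$ and $t$ are small enough.

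\emph{Step 2: a parabola for the convex hull.} Define the finite convex function
\[
\psi_1(\xi):=\max_{x\in X}\big\{\ip{\xi}{x}-\varphi(x)+\tfrac12\ip{Hx}{x}\big\},
\]
and let $\varphi_1:=\psi_1^*$. For $z\in A$ and $\xi=\Theta(z)$, the maximum is attained at $x_z$ by \eqref{H2}. Hence $x_z\in\partial\psi_1(\xi)$, and the convex function $\hat\varphi:=\varphi_1+\frac12\ip{H\cdot}{\cdot}$ satisfies
\begin{equation}\label{touch}
\hat\varphi(x_z)=\varphi(x_z),\qquad z\in\partial\hat\varphi(x_z)\qquad\forall z\in A.
\end{equation}

Apply Lemma \ref{hess} to $\psi_1$ and $P=\Theta(A)$, and call the resulting radius $r_1$. Given $t>0$, take $\tau:=4\eta Nt^2=\eps t^2/4$. Outside a subset of $A$ of measure at most $2\beta|A|$, the conclusion of the lemma holds at $\xi=\Theta(z)$. Fix such a point $z$, and let $B^1,R^1,\Delta^1,S^1$ denote the objects $B_\xi,R_\xi,\Delta_\xi,S_{\tau,r_1}(\xi)$ associated with $\psi_1$.

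For $u\in U_z$, \eqref{epi} gives $s_k\downarrow0$ and $u_k\to u$ with $s_k^{-2}\Delta_z(s_ku_k)\to\frac12q_z(u)$. Testing the definition of $\psi_1(\xi+s_kh)$ with $x_z+s_ku_k\in X$ yields
\[
R^1(s_kh)\ge s_k^2\ip{h}{u_k}-\Delta_z(s_ku_k)+\tfrac12s_k^2\ip{Hu_k}{u_k}.
\]
By \eqref{H1} we obtain $\frac12\ip{B^1h}{h}\ge\ip{h}{u}-\frac\eta2q_z(u)$. Replacing $u$ by its multiples gives
\[
\ip{h}{u}^2\le\eta\,q_z(u)\ip{B^1h}{h}\qquad\forall h\in\R^n,\ u\in U_z.
\]
Now let $q_z(u)\le4$. For $h\in S^1$ we get $t\ip{u}{h}\le t\sqrt{4\eta N\tau}=\tau$. The concave function $t\ip{u}{h}-R^1(h)-\tau\|h\|^2/r_1^2$ is thus at most $\tau$ on $S^1$. It vanishes at $0$ and is nonpositive on the boundary of $S^1$, hence also outside $S^1$. By the duality used for \eqref{dual}, there is $w$ such that
\begin{equation}\label{par}
y:=tu+t^2w\quad\text{satisfies}\quad\Delta^1(y)\le\frac{\eps t^2}{4},\qquad\|w\|\le\frac{2\tau}{r_1t^2}\le\frac1{r_1}.
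\end{equation}

\emph{Step 3: the estimate on $A$.} Put $\tilde R(h):=R_z(h)+t^2\|h\|^2/r^2$ and $\gamma_u(h):=t\ip{u}{h}-\tilde R(h)$. By \eqref{touch}, $\psi=\hat\varphi^*$ on $A$. So if $z+h\in A$, then $\psi(z+h)\ge\ip{z+h}{x_z+y}-\hat\varphi(x_z+y)$, which can be written as
\[
R_z(h)\ge\ip{h}{y}-\Delta^1(y)-\tfrac12\ip{Hy}{y}.
\]
Together with \eqref{par} and $-\ip{w}{h}-\|h\|^2/r^2\le r^2\|w\|^2/4$, this gives
\[
t^{-2}\gamma_u(h)\le\frac{r^2}{4r_1^2}+\frac\eps4+\frac12\ip{H(u+tw)}{u+tw}.
\]
By \eqref{H1} we have $\ip{Hu}{u}\le q_z(u)$ and $\|u\|^2\le2/c$. Therefore, if $r$ and $t$ lie below a bound depending only on $\eps,r_1,H,c$, then
\begin{equation}\label{onA}
t^{-2}\gamma_u(h)\le\tfrac12q_z(u)+\tfrac\eps2\qquad\text{whenever }z+h\in A,\ q_z(u)\le4.
\end{equation}

\emph{Step 4: the estimate everywhere.} Let $S:=\{\tilde R\le3t^2\}=S_{3t^2,\sqrt3r}(z)$ and $\alpha:=\eps/30$. If $r$ is small, Lemma \ref{dens} allows us to discard a further subset of $A$ of measure at most $\beta|A|$ and to assume the following: for every $h\in S$ there is $k\in S$ such that $h':=(1-\alpha)h+\alpha k$ satisfies $z+h'\in A$.

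Let $b:=\max\{\ip{u}{h}/t\mid h\in S,\ q_z(u)\le4\}$. By symmetry in $u$, this number also bounds $-\ip{u}{h}/t$. For a maximizing pair $(u,h)$, \eqref{onA} gives
\[
(1-2\alpha)b\le\ip{u}{h'}/t=t^{-2}\big(\tilde R(h')+\gamma_u(h')\big)\le3+2+\tfrac12.
\]
Hence $b\le6$, and $-9t^2\le\gamma_u\le6t^2$ on $S$ whenever $q_z(u)\le4$. For any $h\in S$, concavity of $\gamma_u$ and \eqref{onA} now yield
\[
\gamma_u(h)\le\gamma_u(h')+\alpha\big(\gamma_u(h)-\gamma_u(k)\big)\le t^2\big(\tfrac12q_z(u)+\eps\big).
\]
Finally, if $q_z(u)\le1$, then $t\ip{u}{h}\le bt^2/2\le3t^2$ on $S$. So $\gamma_u\le0$ on the boundary of $S$, and by concavity also outside $S$. We conclude that $\Gamma_{t,r}(z)\le\eps$.
\end{proof}

We can now compute the parabolic subderivative of a convex function almost everywhere.

\begin{theorem}[Parabolic Subderivative of a Convex Function]\label{convex}
For almost every $z\in\D$ we have $z\in\ri F_z$, and for each $u\in U_z$ there is a vector $w_u$ such that
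\begin{equation}\label{formula}
\liminf_{t\downarrow0,\ w'\to w}t^{-2}\Delta_z(tu+t^2w')=\tfrac12q_z(u)+\sigma_{F_z-z}(w-w_u)\qquad\forall w\in\R^n.
\end{equation}
\end{theorem}

\begin{proof}
On a face $F=\partial\varphi(x)$ we extend our notation by writing $\Delta_a(y):=\varphi(x+y)-\varphi(x)-\ip{a}{y}$ and $q_a:=\dd\varphi(x;a)$ for all $a\in F$. The function $a\mapsto q_a(u)$ is nonnegative and concave, being a lower limit of affine functions. If it is finite at one point of $\ri F$, then it is finite and continuous on $\ri F$. So all $q_a$ with $a\in\ri F$ have the same domain.

\emph{Step 1: for almost every $z$ and all $u\in U_z$, the function $a\mapsto q_a(u)$ is affine on $\ri F_z$.} Let $E$ be a ball and consider the probability measure $\nu:=\int\mu_x\otimes\mu_x\,d\mathfrak m(x)$, with $\mu_x$ as in Theorem \ref{CD}. Both of its marginals are normalized Lebesgue measure on $E$. For $\nu$-almost every pair $(z,z')$, both points lie in $\D$ and in the relative interior of one face $F=\partial\varphi(x)$, and the following two statements hold.
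\begin{enumerate}[(a)]
\item For every $\eps>0$ there are $r>0$ and $t_k\downarrow0$ with $\Gamma_{t_k,r}(z)\le\eps$ and $\Gamma_{t_k,r}(z')\le\eps$.
\item For every rational vector $\zeta$ and every sequence $t_k\downarrow0$ there are $s_k$ with $s_k/t_k\to1$ such that $z+s_k\zeta\in\D$, $\dim F_{z+s_k\zeta}=\dim F$, and $F_{z+s_k\zeta}\to F$ in the Painlev\'e--Kuratowski sense.
\end{enumerate}
For (a), fix $\eps$. By Proposition \ref{key}, for suitable $r$ and each large $k$, the two inequalities hold at $t=1/k$ with probability at least $1-2\beta_0/|E|$. They then hold for infinitely many $k$ with at least this probability, and $\beta_0$ is arbitrary. For (b), the closed-valued map $z\mapsto F_z$ and the function $\dim F_z$ are measurable. By Lusin's theorem \cite[Theorem 14.10]{RW}, almost all of $\D$ is covered by countably many compact sets on which the former is continuous and the latter is constant. By Fubini's theorem, almost every point of such a set is a density point of its intersection with the line through that point in each rational direction. This gives (b).

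Fix such a pair, and let $u=B_z\zeta$ with $\zeta$ rational and so small that $q_z(u)\le1$ and $q_{z'}(u)\le1$. Given $\eps>0$, (a) and \eqref{dual} provide vectors $y_k$ and $y_k'$, both of the form $t_ku+O(t_k^2)$, with
\begin{equation}\label{two}
\Delta_z(y_k)\le t_k^2\big(\tfrac12q_z(u)+\eps\big),\qquad\Delta_{z'}(y_k')\le t_k^2\big(\tfrac12q_{z'}(u)+\eps\big).
\end{equation}
Let $z_k:=z+s_k\zeta$ be as in (b). The function $G_k(a):=\varphi(x+y_k)+\psi(a)-\ip{a}{x+y_k}$ is nonnegative, and it is affine on $F_{z_k}$. Since $\ip{\zeta}{u}=q_z(u)$,
\[
G_k(z_k)=\Delta_z(y_k)+R_z(s_k\zeta)-s_k\ip{\zeta}{y_k}\le\eps t_k^2+o(t_k^2).
\]
Choose $z_k'\in F_{z_k}$ with $z_k'\to z'$. Take a simplex in $F$ of dimension $\dim F$ with $z$ in its relative interior, and $c>0$ such that $z-c(z'-z)$ also lies in that relative interior. The vertices are limits of points of $F_{z_k}$, which for large $k$ affinely span $F_{z_k}$ because the dimensions agree. Barycentric coordinates converge, so $z_k-c(z_k'-z_k)\in F_{z_k}$ for large $k$. Evaluating $G_k$ at this point gives $G_k(z_k')\le(1+1/c)G_k(z_k)$. On the other hand, Fenchel's inequality and $y_k-y_k'=O(t_k^2)$ give
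\[
G_k(z_k')\ge\varphi(x+y_k)-\varphi(x+y_k')-\ip{z_k'}{y_k-y_k'}=\Delta_{z'}(y_k)-\Delta_{z'}(y_k')+o(t_k^2).
\]
Hence $\limsup t_k^{-2}\Delta_{z'}(y_k)\le\frac12q_{z'}(u)+(2+1/c)\eps$. We average this with the first inequality in \eqref{two}. As $\Delta_a(y_k)$ is affine in $a$ and $c$ does not depend on $\eps$, we obtain
\[
q_{(z+z')/2}(u)\le\tfrac12q_z(u)+\tfrac12q_{z'}(u).
\]
By homogeneity and lower semicontinuity this extends to all $u\in U_z$, and by concavity it is an equality. By Theorem \ref{CD}, for $\mathfrak m$-almost every $x$ the pairs $(z,z')$ just considered are dense in $(E\cap F)^2$. Continuity then shows that $a\mapsto q_a(u)$ is affine on $E\cap\ri F$. Letting $E$ increase to $\R^n$ completes Step 1.

\emph{Step 2: proof of \eqref{formula}.} Fix $z\in\D$ with $z\in\ri F_z$ that has the property of Step 1 and satisfies the part of (a) concerning $z$. By homogeneity we may assume $q_z(u)\le1$. Denote the left-hand side of \eqref{formula} by $\pi(w)$; it is an lsc function. Put $\sigma:=\sigma_{F_z-z}$, and let $W$ be the linear span of $F_z-z$. By Step 1 there is $w_u$ with
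\[
\tfrac12q_{z+h}(u)=\tfrac12q_z(u)-\ip{h}{w_u}\qquad\forall h\in\ri F_z-z.
\]
Since $\Delta_z\ge\sigma$ and $q_z(u)<\infty$, we have $\sigma(u)\le0$, and so $u\in W^\perp$. Consequently $\Delta_z(tu+t^2w')=\Delta_{z+h}(tu+t^2w')+t^2\ip{h}{w'}$, which gives $\pi(w)\ge\frac12q_{z+h}(u)+\ip{h}{w}$. Taking the supremum over $h$ proves the inequality ``$\ge$'' in \eqref{formula}.

Next we show that
\begin{equation}\label{subadd}
\pi(w+e)\le\pi(w)+\sigma(e)\qquad\forall w,e\in\R^n.
\end{equation}
For $s>t^2$, convexity and $\Delta_z\ge0$ give $\Delta_z((1-t^2/s)y+t^2e)\le\Delta_z(y)+t^2\Delta_z(se)/s$. With $y=tu+t^2w'$ this yields $\pi(w+e)\le\pi(w)+\inf_{s>0}\Delta_z(se)/s$. As a function of $e$, the last infimum has lsc hull $\sigma$ \cite[Theorem 23.2]{R70}, and \eqref{subadd} follows.

By (a) and \eqref{dual} there are $w_i$ with $\pi(w_i)\to\frac12q_z(u)$. The inequality already proved gives $\sigma(w_i-w_u)\to0$. As $F_z-z$ is a neighborhood of $0$ in $W$, the projections $e_i$ of $w_i-w_u$ onto $W$ tend to zero. Since $\sigma$ vanishes on $W^\perp$, \eqref{subadd} gives $\pi(w_u+e_i)\le\pi(w_i)$, and so $\pi(w_u)\le\frac12q_z(u)$. One more application of \eqref{subadd} proves ``$\le$'' in \eqref{formula}.
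\end{proof}

We pass to prox-regular functions through the local parametrization of Poliquin and Rockafellar \cite{PR}, which we recall in the form needed here. Let $\theta$ be lsc and prox-regular at $\bar x$ for $\bar v$, with constants $r,\rho_0$. Put
\[
\rho:=\rho_0+1,\qquad\varphi_0:=\theta+\tfrac\rho2\|\cdot\|^2+\delta_{\bar x+r\B},\qquad\psi:=\varphi_0^*,\qquad\varphi:=\psi^*\le\varphi_0.
\]
The function $\psi$ is finite and convex. For $(x,v)$ as in Definition \ref{def}(i) and $z=v+\rho x$ we have
\begin{equation}\label{growth0}
\varphi_0(x')\ge\varphi_0(x)+\ip{z}{x'-x}+\tfrac12\|x'-x\|^2\qquad\forall x'\in\R^n,
\end{equation}
and therefore $\nabla\psi(z)=x$ and $\varphi(x)=\varphi_0(x)$.

Conversely, let $z$ tend to $\bar z:=\bar v+\rho\bar x$ and let $x$ maximize $\ip{z}{\cdot}-\varphi_0$. Then \eqref{growth0} at $(\bar x,\bar z)$ shows that $x\to\bar x$ and $\theta(x)\to\theta(\bar x)$. By Fermat's rule, $(x,z-\rho x)$ is eventually a pair as in Definition \ref{def}(i). So \eqref{growth0} holds for all $z$ in an open neighborhood $O$ of $\bar z$, and $\nabla\psi$ is Lipschitz on $O$. We call the Lipschitz map
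\begin{equation}\label{chart}
O\ni z\mapsto(x,v)=\big(\nabla\psi(z),\,z-\rho\nabla\psi(z)\big)\in\gph\partial\theta
\end{equation}
a \emph{chart}. Its image contains every $(x,v)\in\gph\partial\theta$ for which $(x,v,\theta(x))$ is close to $(\bar x,\bar v,\theta(\bar x))$. By Lindel\"of's theorem, countably many charts cover all pairs at which $\theta$ is prox-regular.

We call $z\in O$ \emph{regular} if $\nabla\psi$ is differentiable at $z$ and the conclusion of Theorem \ref{convex} holds there. Almost every $z\in O$ is regular.

\begin{theorem}[Almost Everywhere Parabolic Regularity]\label{functions}
Let $\theta:\R^n\to\R\cup\{+\infty\}$ be lsc. For $\Hm^n$-almost every $(x,v)\in\gph\partial\theta$ such that $\theta$ is prox-regular at $x$ for $v$, the function $\dd\theta(x;v)$ is a quadratic form on a subspace and $+\infty$ elsewhere, and $\theta$ is parabolically regular at $x$ for $v$. In particular, for convex $\theta$ this holds at $\Hm^n$-almost every point of $\gph\partial\theta$.
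\end{theorem}

\begin{proof}
Charts map null sets to $\Hm^n$-null sets, so it suffices to treat the image $(x,v)$ of a regular point $z$. Put $\Delta^0(y):=\varphi_0(x+y)-\varphi_0(x)-\ip{z}{y}$. Then $\Delta^0\ge\Delta_z$, and for small $y$
\begin{equation}\label{D0}
\Delta^0(y)=\theta(x+y)-\theta(x)-\ip{v}{y}+\tfrac\rho2\|y\|^2.
\end{equation}
Choose $c>0$ with $z+c\B\subseteq O$. Given $y$, let $\tilde y$ minimize $\Delta_z+c\|\cdot-y\|$. Then $\partial\varphi(x+\tilde y)$ meets $z+c\B$. Hence $x+\tilde y\in\nabla\psi(O)$, where $\varphi$ and $\varphi_0$ agree, and
\[
\Delta^0(\tilde y)+c\|\tilde y-y\|\le\Delta_z(y).
\]
Thus any sequence $y_k$ with $\Delta_z(y_k)=O(t_k^2)$ can be replaced by a sequence $\tilde y_k=y_k+O(t_k^2)$ with $\Delta^0(\tilde y_k)\le\Delta_z(y_k)$. In view of \eqref{epi} and \eqref{D0} this shows that
\begin{equation}\label{d2}
\dd\theta(x;v)=q_z-\rho\|\cdot\|^2.
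\end{equation}
For $u\in U_z$, formula \eqref{formula} with $w=w_u$ gives $y_k=t_ku+O(t_k^2)$ with $t_k^{-2}\Delta_z(y_k)\to\frac12q_z(u)$. The vectors $u_k:=\tilde y_k/t_k=u+O(t_k)$ then attain $\dd\theta(x;v)(u)$.
\end{proof}

\begin{theorem}[Second-Order Tangent Sets Almost Everywhere]\label{sets}
Let $K\subseteq\R^m$ be closed. For $\Hm^m$-almost every $(y,\lambda)\in\gph N_K$ such that $K$ is prox-regular at $y$ for $\lambda$, the function $\dd\delta_K(y;\lambda)$ is a quadratic form on a subspace $U\subseteq T_K(y)\cap\{\lambda\}^\perp$ and $+\infty$ elsewhere. Moreover, for every $u\in T_K(y)\cap\{\lambda\}^\perp$ the following hold.
\begin{enumerate}[{\rm(i)}]
\item $T^2_K(y;u)\ne\emptyset$ if and only if $u\in U$, and $\dd\delta_K(y;\lambda)(u)=-\sigma_{T^2_K(y;u)}(\lambda)$.
\item If $K$ is prox-regular at $y$, then $T^2_K(y;u)$ is a translate of $T_K(y)$ for $u\in U$, and all three terms in \eqref{chain} are equal.
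\end{enumerate}
\end{theorem}

\begin{proof}
Let $(y,\lambda)$ be the image of a regular point $z$ under a chart of $\theta=\delta_K$, and put $U:=U_z$. For $u\in U$, the proof of Theorem \ref{functions} gives points $y+t_ku+\frac12t_k^2w_k\in K$ with $w_k$ bounded and
\[
-\tfrac{2}{t_k}\ip{\lambda}{u}-\ip{\lambda}{w_k}\to\dd\delta_K(y;\lambda)(u)\in\R.
\]
Hence $u\in T_K(y)\cap\{\lambda\}^\perp$. A cluster point $\bar w$ of $w_k$ lies in $T^2_K(y;u)$ and satisfies $-\ip{\lambda}{\bar w}=\dd\delta_K(y;\lambda)(u)$. On the other hand, by definition $\dd\delta_K(y;\lambda)(u)\le-\ip{\lambda}{w}$ whenever $\ip{\lambda}{u}=0$ and $w\in T^2_K(y;u)$. This proves (i).

For (ii), the inclusion $\bar w+T_K(y)\subseteq T^2_K(y;u)$ follows from \eqref{reg}. Conversely, let $w\in T^2_K(y;u)$. Formula \eqref{formula} at $w/2$, together with $\Delta_z\le\Delta^0$, \eqref{D0} and \eqref{d2}, gives
\[
\sigma_{F_z-z}(w-2w_u)\le\rho\|u\|^2-\ip{\lambda}{w}-q_z(u)=-\ip{\lambda}{w-\bar w}.
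\]
Taking $w=\bar w$ and using $z\in\ri F_z$, we see that $\bar w-2w_u$ is orthogonal to $F_z-z$. Since $z=\lambda+\rho y$, the inequality therefore says that $\ip{a-\rho y}{w-\bar w}\le0$ for all $a\in F_z$. Every $\lambda'\in N_K(y)$ is a proximal normal, so for small $s>0$ the point $y$ maximizes $\ip{\rho y+s\lambda'}{\cdot}-\varphi_0$. Thus $\rho y+s\lambda'\in F_z$, and $w-\bar w\in N_K(y)^\circ=T_K(y)$. In particular $T^2_K(y;u)$ is closed and convex, possibly empty, for all $u$ under consideration, and $\hat\sigma$ agrees with $\sigma$.
\end{proof}

\section{Generic Optimality Conditions for Problem (\ref{op})}

We now study problem \eqref{pert} and write $f_v:=f-\ip{v}{\cdot}$. A pair $(x,\lambda)$ is a \emph{KKT pair} if $y:=g(x)+p\in K$, $\lambda\in N_K(y)$ and $\nabla_xL(x,\lambda)=v$. We call it \emph{prox-regular} if $K$ is prox-regular at $y$ for $\lambda$. For convex or prox-regular $K$ this is automatic. The critical cone of \eqref{pert} is again denoted by $C(x)$, and we put
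\[
\kappa(d):=\nabla^2_{xx}L(x,\lambda)(d,d)-\sigma_{T^2_K(y;\nabla g(x)d)}(\lambda),\qquad d\in C(x).
\]

Following \cite{OYZ}, we say that $x$ is \emph{locally optimal in direction} $d\ne0$ if $f_v(x+td')\ge f_v(x)$ for all feasible points $x+td'$ with $t>0$ small and $d'$ close to $d$. \emph{Quadratic growth in direction} $d$ means that a term $ct^2$ with $c>0$ can be added to the right-hand side. \emph{Quadratic growth} at $x$ means that $f_v(x')\ge f_v(x)+c\|x'-x\|^2$ for some $c>0$ and all feasible $x'$ near $x$.

\begin{theorem}[Generic No-Gap Optimality Conditions]\label{generic}
Let $K$ be closed and let $f,g$ be of class $C^2$. For almost every $(v,p)\in\R^n\times\R^m$, every prox-regular KKT pair $(x,\lambda)$ of \eqref{pert} has the following properties.
\begin{enumerate}[{\rm(i)}]
\item The set $D:=\{d\in C(x)\mid T^2_K(y;\nabla g(x)d)\ne\emptyset\}$ is a subspace, and $\kappa$ is a nonsingular quadratic form on $D$. On $C(x)$ we have $\kappa(d)=\nabla^2_{xx}L(x,\lambda)(d,d)+\dd\delta_K(y;\lambda)(\nabla g(x)d)$.
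\item For $d\in C(x)\setminus\{0\}$, local optimality in direction $d$, quadratic growth in direction $d$, and the inequality $\kappa(d)>0$ are equivalent.
\item The following are equivalent: {\rm(a)} $x$ is a local minimizer; {\rm(b)} $\kappa\ge0$ on $C(x)$; {\rm(c)} $\kappa>0$ on $C(x)\setminus\{0\}$; {\rm(d)} quadratic growth holds at $x$.
\item If $K$ is prox-regular at $y$, then the nondegeneracy condition $\ker\nabla g(x)^T\cap{\rm span}\,N_K(y)=\{0\}$ holds, the multiplier is unique, and $\sigma$ may be replaced by $\hat\sigma$ in $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each of the countably many charts \eqref{chart} of $\delta_K$, define a locally Lipschitz map $\Phi:\R^n\times O\to\R^n\times\R^m$ by
\[
\Phi(x,z):=\big(\nabla_xL(x,z-\rho\nabla\psi(z)),\ \nabla\psi(z)-g(x)\big).
\]
It is differentiable at $(x,z)$ whenever $z$ is regular. By the area formula, the points at which $z$ is not regular or the derivative is singular are mapped to a null set. Let $(v,p)$ avoid all these null sets. A prox-regular KKT pair then comes from a point $(x,z)$ with $\Phi(x,z)=(v,p)$ at which $z$ is regular and the derivative
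\[
J(d,\zeta)=\big(\nabla^2_{xx}L\,d+G^T(I-\rho B)\zeta,\ B\zeta-Gd\big)
\]
is invertible. Here $G:=\nabla g(x)$, $B:=B_z$, and $\nabla^2_{xx}L$ is evaluated at $(x,\lambda)$. The conclusions of Theorem \ref{sets} hold at $(y,\lambda)$, with $U$ the range of $B$.

(i) Since $\lambda\in T_K(y)^\circ$ and $\nabla f_v(x)=-G^T\lambda$, we have $C(x)=G^{-1}(T_K(y)\cap\{\lambda\}^\perp)$. Theorem \ref{sets} gives the stated formula for $\kappa$ and shows that $D=G^{-1}U$. By \eqref{d2}, $\kappa(d)=\ip{Qd}{d}$ on $D$, where $Q:=\nabla^2_{xx}L+G^T(B^\dagger-\rho I)G$. Suppose that $d\in D$ and $Qd\in D^\perp=G^T(U^\perp)$, say $Qd=-G^T\eta$ with $\eta\in U^\perp=\ker B$. Then $J(d,B^\dagger Gd+\eta)=0$, and so $d=0$. Thus the form is nonsingular.

Next we prove that, for every $d\in C(x)$,
\begin{equation}\label{rate}
\liminf_{\substack{t\downarrow0,\ d'\to d\\ g(x+td')+p\in K}}\frac{f_v(x+td')-f_v(x)}{\frac12t^2}=\kappa(d).
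\end{equation}
For $y':=g(x+td')+p$, Taylor's formula gives
\begin{equation}\label{taylor}
f_v(x+td')-f_v(x)=\tfrac12t^2\nabla^2_{xx}L(d,d)-\ip{\lambda}{y'-y}+o(t^2).
\end{equation}
By (i) this yields ``$\ge$'' in \eqref{rate}. For the reverse inequality we may assume $d\in D$. Choose $\zeta$ with $B\zeta=Gd$, and put $e:=(d,\zeta)$. For any $\eps>0$ and all small $t>0$, the continuous map $\omega\mapsto\omega-J^{-1}(\Phi(\omega)-\Phi(x,z))+te$ sends the ball with center $(x,z)+te$ and radius $\eps t$ into itself. Brouwer's theorem therefore gives points
\[
(x_t,z_t)=(x,z)+te+o(t)\quad\text{with}\quad\Phi(x_t,z_t)=(v,p)+tJe.
\]
The second component of $Je$ is zero, so $y_t:=g(x_t)+p=\nabla\psi(z_t)\in K$. By \eqref{D0} and Fenchel's equality,
\[
-\ip{\lambda}{y_t-y}+\tfrac\rho2\|y_t-y\|^2=\ip{z_t-z}{y_t-y}-R_z(z_t-z)=\tfrac12t^2q_z(Gd)+o(t^2).
\]
Inserting this into \eqref{taylor} and using \eqref{d2} completes the proof of \eqref{rate}.

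(ii) By \eqref{rate}, $\kappa(d)>0$ implies quadratic growth in direction $d$, which implies local optimality in that direction. Conversely, let $x$ be locally optimal in direction $d$. If $d\notin D$, then $\kappa(d)=+\infty$. If $d\in D$, note that $x$ is locally optimal in all directions near $d$, so $\kappa\ge0$ on a neighborhood of $d$ in $D$ by \eqref{rate}. If $\kappa(d)$ were zero, $d$ would be a nonzero critical point of a nonsingular quadratic form. Hence $\kappa(d)>0$.

(iii) Formula \eqref{rate} gives (a)$\Rightarrow$(b), and (i) gives (b)$\Rightarrow$(c). If (d) fails, there are feasible points $x+t_kd_k$ with $t_k\downarrow0$, unit vectors $d_k\to d$, and $f_v(x+t_kd_k)-f_v(x)\le o(t_k^2)$. Then $d\in C(x)$, and $\kappa(d)\le0$ by \eqref{rate}. So (c)$\Rightarrow$(d), and (d)$\Rightarrow$(a) is clear.

(iv) The subspace $U$ lies in $T_K(y)=N_K(y)^\circ$, so ${\rm span}\,N_K(y)\subseteq\ker B$. If $\eta\in\ker B$ and $G^T\eta=0$, then $J(0,\eta)=0$, whence $\eta=0$. This gives nondegeneracy and uniqueness. The last assertion is Theorem \ref{sets}(ii).
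\end{proof}

A local minimizer at which MSCQ holds has a multiplier in $N_K(y)$; see \cite[Proposition 4.1]{OYZ} with $d=0$. For convex $K$ the constraint qualification can be dropped by Clarke's argument for generic calmness \cite{Cl}, which we include in the next proof.

\begin{corollary}[Generic Characterization of Local Minimizers]\label{final}
Let $K$ be closed and convex and let $f,g$ be of class $C^2$. If $K$ has empty interior, assume also that $g$ is of class $C^n$. Then for almost every $(v,p)$ and every feasible point $x$ of \eqref{pert}, the following are equivalent:
\begin{enumerate}[{\rm(a)}]
\item $x$ is a local minimizer;
\item there is a KKT pair $(x,\lambda)$ with $\kappa\ge0$ on $C(x)$;
\item there is a KKT pair $(x,\lambda)$ with $\kappa>0$ on $C(x)\setminus\{0\}$;
\item quadratic growth holds at $x$.
\end{enumerate}
For prox-regular $K$ and $C^2$ data the same is true at all feasible points where MSCQ holds.
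\end{corollary}

\begin{proof}
By Theorem \ref{generic}, it remains to show that for convex $K$ and almost every $(v,p)$, each local minimizer has a multiplier. Choose coordinates in which the affine hull of $K$ is $\R^k\times\{0\}$, and split $g=(g_1,g_2)$ and $p=(p_1,p_2)$ accordingly. If $k<m$, then by Sard's theorem $\nabla g_2$ is surjective on $M(p_2):=\{x\mid g_2(x)+p_2=0\}$ for almost every $p_2$. If $k=m$, put $M(p_2):=\R^n$. Minimizers with $g(x)+p\in\ri K$ then have a multiplier by Lagrange's rule.

The relative boundary of $K$ is covered by countably many open subsets of $\R^k$, in each of which $K$ coincides, after a rotation, with the epigraph of a finite convex function $\phi$. Fix one of them, and write $g_1=(g',g'')$ and $p_1=(p',s)$ with $g''$ and $s$ scalar. Put $c(x):=\phi(g'(x)+p')-g''(x)$. For a rational ball $X\subseteq\R^n$ let
\[
\vartheta(v,p):=\inf\{f_v(x)\mid x\in X\cap M(p_2),\ c(x)\le s\}.
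\]
This function is lsc, and it is nonincreasing in $s$. By Fubini's theorem, for almost every $(v,p)$ each of these countably many functions is either infinite at $(v,p)$ or differentiable there with respect to $s$.

For such $(v,p)$, let $x$ be a local minimizer with $g(x)+p$ on the relative boundary of $K$. Then $c(x)=s$ and $f_v(x)=\vartheta(v,p)$ for a suitable $\phi$ and a small ball $X$ with $x$ in its interior. Differentiability in $s$ gives $\ell>0$ such that $x$ locally minimizes $f_v+\ell\max\{c-s,0\}$ on the manifold $M(p_2)$. By Fermat's rule and the chain rule for Lipschitz functions, there are $a\in[0,\ell]$, $\xi\in\partial\phi(g'(x)+p')$ and $\mu\in\R^{m-k}$ such that $\lambda:=(a\xi,-a,\mu)$ satisfies $\nabla_xL(x,\lambda)=v$. This vector belongs to $N_K(g(x)+p)$.
\end{proof}

The first example shows that the exceptional sets in Theorems \ref{sets} and \ref{generic} can be nonempty for a convex semialgebraic set.

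\begin{example}\label{ex1}
Let $K=\{y\in\R^3\mid y_2\ge|y_1|^{3/2},\ y_3\ge|y_2|^{3/2}\}$, $g(x)=x$ and $f(x)=x_3-x_1^2$. The origin is a KKT point of \eqref{op} with the unique multiplier $\lambda=(0,0,-1)$, and $C(0)=\R\times\R_+\times\{0\}$. Let $d\in C(0)\setminus\{0\}$. For small $t$, a point $td+O(t^2)$ violates the second constraint if $d_2>0$ and the first one if $d_2=0$. So $T^2_K(0;d)=\emptyset$ and $\kappa(d)=+\infty$. However, the points $(t,t^{3/2},t^{9/4})$ are feasible, and $f$ is negative at them for $0<t<1$. Thus the origin is not a local minimizer, and $\dd\delta_K(0;\lambda)(1,0,0)=0$.
\end{example}

The second example shows that the alternative $T^2_K(y;u)=\emptyset$ in \eqref{main} occurs with positive measure, and that prox-regularity cannot be dropped from Theorem \ref{generic}. The underlying function was used in \cite{DIL} to show that strong regularity is not generic for convex problems.

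\begin{example}\label{ex2}
Let $\psi:\R\to\R$ be such that $\psi'$ is an increasing homeomorphism of $\R$ with $\psi''=0$ almost everywhere. Then $\varphi:=\psi^*$ is strictly convex and of class $C^1$. By \eqref{epi}, for almost every slope $a$ the point $s=\psi'(a)$ satisfies
\[
\big(\varphi(s+t)-\varphi(s)-at\big)/t^2\to+\infty\qquad\text{as }t\to0.
\]
Take $f=0$, $g(x)=x$ on $\R^2$, $v=v_2(-a,1)$ with $v_2\ne0$, and $x=(s,\varphi(s))-p$.

If $K$ is the epigraph of $\varphi$ and $v_2<0$, then $x$ is the minimizer of \eqref{pert}. Its critical cone is the line $\R(1,a)$, and the outer second-order tangent set is empty in every nonzero critical direction. So the regularity hypotheses of \cite{BCS,MMS} fail at the solution for almost every $(v,p)$ with $v_2<0$, while Corollary \ref{final} applies.

If $K$ is the graph of $\varphi$ and $v_2>0$, then $(x,v)$ is a KKT pair and again $\kappa=+\infty$ on $C(x)\setminus\{0\}$. Yet $x$ is the strict maximizer of $f_v$ on the feasible set. Hence, without prox-regularity, the implication (c)$\Rightarrow$(a) can fail on a set of positive measure even when $K$ is a $C^1$ curve. In this case it is the necessary condition of \cite{OYZ} on the asymptotic second-order tangent cone that rules out optimality.
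\end{example}

\section{Conclusion}

For an arbitrary convex or prox-regular set, nonconvexity of the outer second-order tangent set in critical directions and the gap between the curvature terms in \eqref{chain} are confined to a null subset of $\gph N_K$. Emptiness of the second-order tangent set is not rare, but almost everywhere it occurs exactly in the critical directions where the second subderivative is infinite. The classical necessary condition therefore characterizes local minimizers for almost every canonical perturbation.

Proposition \ref{key} gives convergence in measure, and hence a suitable sequence of scales at almost every point. This is what the outer second-order tangent set requires. We do not know whether, for $u\in U$, formula \eqref{main} also holds almost everywhere for the inner second-order tangent set.

\begin{thebibliography}{99}

\bibitem{Al} G. Alberti, On the structure of singular sets of convex functions, \emph{Calc. Var. Partial Differential Equations}, 2 (1994), pp. 17--27.

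\bibitem{BGYZZ} M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, \emph{SIAM J. Optim.}, 33 (2023), pp. 2625--2653.

\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.}, 36 (2011), pp. 55--70.

\bibitem{BCS} J. F. Bonnans, R. Cominetti and A. Shapiro, Second order optimality conditions based on parabolic second order tangent sets, \emph{SIAM J. Optim.}, 9 (1999), pp. 466--492.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{CD} L. Caravenna and S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, \emph{J. Funct. Anal.}, 258 (2010), pp. 3604--3661.

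\bibitem{Cl} F. H. Clarke, A new approach to Lagrange multipliers, \emph{Math. Oper. Res.}, 1 (1976), pp. 165--174.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.}, 26 (2016), pp. 513--534.

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, \emph{Proc. Amer. Math. Soc.}, 139 (2011), pp. 2519--2527.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika}, 17 (1970), pp. 1--20.

\bibitem{GYZ} H. Gfrerer, J. J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, \emph{Math. Oper. Res.}, 47 (2022), pp. 2344--2365.

\bibitem{Kl} B. Klartag, On convex perturbations with a bounded isotropic constant, \emph{Geom. Funct. Anal.}, 16 (2006), pp. 1274--1290.

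\bibitem{MMS} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.}, 374 (2021), pp. 1711--1763.

\bibitem{OYZ} W. Ouyang, J. J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem, arXiv:2404.17696, 2024.

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, \emph{Trans. Amer. Math. Soc.}, 348 (1996), pp. 1805--1838.

\bibitem{R70} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{R85} R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 2 (1985), pp. 167--184.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

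\bibitem{SR} J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, \emph{Math. Oper. Res.}, 4 (1979), pp. 425--430.

\end{thebibliography}
\end{document}
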